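# PIECEWISE LINEAR APPROXIMATE SOLUTIONS OF OPTIMAL ORDER FOR A CLASS OF CONTINUOUS-TIME QUADRATIC FRACTIONAL PROGRAMMING PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study continuous-time quadratic fractional programming problems (CQFP) with a concave numerator, a convex denominator, constant nonnegative constraint matrices and a nonnegative right-hand side. The known method uses step functions and has a first-order error bound. We propose a finite-dimensional program over discontinuous piecewise linear functions on $n$ equal subintervals. Its solutions are exactly feasible for (CQFP), and we prove an explicit a priori error bound for all continuous data. The bound is $O(n^{-2})$ if the data have derivatives of bounded variation, and $O(n^{-\alpha})$ for data of class $C^\alpha$, $0<\alpha\le2$. No Slater condition, strict concavity or regularity of optimal solutions is required. In the worst case, these orders cannot be improved by any $n$-dimensional linear space chosen independently of the data. They persist for nonnegative integral kernels of class $C^2$.

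*2010 Mathematics Subject Classification*: 90C20, 90C32, 90C48.

*Key words and phrases*: Continuous-time quadratic fractional programming, Piecewise linear approximation, Second-order error bound, Hoffman constant.

## 1. INTRODUCTION

This article is concerned with the numerical solution of the *continuous-time quadratic fractional programming problem* (CQFP), in which a ratio of two quadratic integrals is maximized under linear constraints of Volterra type. Its linear prototype goes back to Bellman [3], and the duality theory of that prototype to Tyndall [12] and Levinson [7]. On the computational side, Pullan [10] introduced discretizations for separated continuous linear programs. Bampou and Kuhn [2] used polynomial and piecewise polynomial functions for non-separated ones, and proved convergence under Slater-type conditions. Wu [18] obtained error bounds for step functions when the matrices depend on time.

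For fractional objectives, Wen [15, 16] combined step functions with the parametric method of Dinkelbach [4]. Wen, Lur and Lu [17] treated quadratic objectives. The work closest to ours is that of Lur, Ho, Lu and Wen [8]. Under the assumption that the coefficients of the objective are Lipschitz continuous, their Theorem 5.1 gives a feasible step function on $n$ subintervals whose error is
$$O\big(n^{-1}+\omega_n(g)\big).$$
Here $\omega_n(g)$ is the modulus of continuity of the right-hand side at the mesh size. They also obtain a subsequence converging weakly-star to an optimal solution. To our knowledge, no better order has been published for (CQFP).

Second-order approximations are known in optimal control for linear differential inclusions with a state-independent control set [14] and for strongly convex inclusions [13]. They are also known for control-constrained problems under coercivity and regularity of the solution [5], or under a bang-bang structure [11]. These results do not cover (CQFP). Its admissible set is a polytope that moves with the state and may have empty interior, and its objective may be degenerate.

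We prove the following under the assumptions on (CQFP) made in [8], which are recalled in Section 2.

- A program with $2qn$ nonnegative variables and $3pn$ linear inequalities yields a feasible solution with an explicit error bound, for all continuous data and all $n$ above an explicit threshold. The bound is $O(n^{-2})$ for data with derivatives of bounded variation, $O(n^{-\alpha})$ for $C^\alpha$ data with $0<\alpha\le2$, and $o(n^{-1})$ for each problem with Lipschitz data (Theorem 5.1).
- If the Hessian of the parametric objective at the optimal value is negative definite almost everywhere, the whole sequence of approximate solutions converges strongly (Theorem 6.1).
- The orders $n^{-\alpha}$ are optimal in the worst case among linear spaces fixed in advance. Such spaces cannot exceed order two even for affine data (Theorem 7.1).
- The same orders hold when the matrix $K$ is replaced by a nonnegative $C^2$ kernel (Theorem 8.1).

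The main step is Theorem 4.1. It replaces *any* feasible function, however irregular, by a feasible piecewise linear one which is almost as good for all smooth concave objectives at once. We average the given function against overlapping weights and correct the averages twice by Hoffman's error bound [6]. For smooth data the corrections have size $O(1/n)$, but they have mean zero and therefore cost only $O(1/n^2)$.

Several ingredients are borrowed. The parametric reduction is that of [4, 8]. Using two values on each subinterval is reminiscent of [10] and of the set-valued trapezoidal rule [1]. The correction in Lemma 4.3 is a primal counterpart of the exponential correction of dual solutions in [8, 17]. The lower bounds use standard arguments on $n$-widths [9].

The article is arranged as follows. Section 2 states the problem, and Section 3 introduces its discretization. Section 4 bounds the parametric value function. Section 5 contains the main theorem and a computational procedure, and Section 6 treats convergence of the solutions. Sections 7 and 8 deal with optimality of the order and with time-dependent kernels. Section 9 concludes.

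## 2. THE PROBLEM (CQFP) AND ITS PARAMETRIC FORM

Let
$$N(x)=\mu+\int_0^T\Big\{\tfrac12x(t)^\top D(t)x(t)+f(t)^\top x(t)\Big\}dt,$$
$$Z(x)=\xi+\int_0^T\Big\{\tfrac12x(t)^\top E(t)x(t)+h(t)^\top x(t)\Big\}dt .$$
The problem is
$$\text{(CQFP)}\qquad\begin{aligned}&\text{maximize}&&\Phi(x)=N(x)/Z(x)\\&\text{subject to}&&Bx(t)\le g(t)+\int_0^tKx(s)\,ds,\qquad x\in L^\infty([0,T],\mathbb R^q_+).\end{aligned}$$
As in [8], we assume the following.

- The functions $D,E,f,h,g$, called *the data*, are continuous. Moreover $g\ge0$, $h\ge0$, $\mu\ge0$ and $\xi>0$.
- The matrices $D(t)$ and $E(t)$ are symmetric, $D(t)$ is negative semi-definite, and $E(t)$ is positive semi-definite.
- The $p\times q$ matrices $B$ and $K$ are constant and nonnegative, and no column of $B$ vanishes.

The constraint may be imposed almost everywhere or everywhere, since $x$ can be set to zero on a null set. We denote the feasible set by $\mathcal X$ and the optimal value by $V$. Note that $0\in\mathcal X$ and that $Z\ge\xi$ on $\mathcal X$. For $\lambda\ge0$ put
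$$\mathcal F(\lambda)=\sup_{x\in\mathcal X}\{N(x)-\lambda Z(x)\}.$$

We write $|\cdot|$ for the maximum norm and the induced matrix norm, $|\cdot|_1$ for the sum norm, and $\mathbf 1=(1,\dots,1)^\top$. Fix $\zeta>0$ with $|g(t)|\le\zeta$ for all $t$, and define
$$\sigma=\min\{B_{ij}:B_{ij}>0\},\qquad \nu=|K|,\qquad M=\frac\zeta\sigma\exp\Big(\frac{\nu T}\sigma\Big),\qquad Q=[0,M]^q .$$
For $b\in\mathbb R^p$ let $P(b)=\{u\in\mathbb R^q_+:Bu\le b\}$. Every $u\in P(b)$ satisfies $\sigma|u|\le|b|$.

**Lemma 2.1.** *Let $x\in\mathcal X$ and $b(t)=g(t)+\int_0^tKx(s)\,ds$. Then $|b(t)|\le\sigma M$ for all $t$, and $x(t)\in Q$ almost everywhere. Consequently,*
$$0\le V\le\eta:=\frac1\xi\Big(\mu+MT\max_t|f(t)|_1\Big).$$

*Proof.* Since $x(t)\in P(b(t))$, we have $|b(t)|\le\zeta+(\nu/\sigma)\int_0^t|b(s)|\,ds$. Gronwall's inequality gives the first two assertions. The last follows from $\Phi(0)\ge0$, $Z\ge\xi$ and the negative semi-definiteness of $D$. ∎

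It is convenient to allow more general integrands. Let $\mathcal Y$ be the space of functions $\psi:\mathbb R^q\to\mathbb R$ with Lipschitz gradient. Let $\|\psi\|$ be the least number such that
$$|\psi(u)|\le M\|\psi\|,\qquad|\nabla\psi(u)|_1\le\|\psi\|\qquad(u\in Q),$$
$$|\nabla\psi(u)-\nabla\psi(v)|_1\le\frac{\|\psi\|}{M}|u-v|\qquad(u,v\in\mathbb R^q).$$
This is a norm, and
$$\psi(u+d)\ge\psi(u)+\nabla\psi(u)^\top d-\frac{\|\psi\|}{2M}|d|^2.\tag{1}$$
For $\psi(u)=\frac12u^\top\Theta u+a^\top u$ with $\Theta$ symmetric, we have $\|\psi\|\le M\sum_{i,j}|\Theta_{ij}|+|a|_1$.

A *concave integrand* is a continuous map $t\mapsto\phi(t,\cdot)\in\mathcal Y$ whose values are concave functions. We write
$$G_\phi(x)=\int_0^T\phi(t,x(t))\,dt,\qquad\Lambda(\phi)=\max_t\|\phi(t,\cdot)\|.$$
Thus $N=\mu+G_{\phi^N}$ and $Z=\xi-G_{\phi^Z}$ for the concave integrands
$$\phi^N(t,u)=\tfrac12u^\top D(t)u+f(t)^\top u,\qquad\phi^Z(t,u)=-\tfrac12u^\top E(t)u-h(t)^\top u .$$

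## 3. PIECEWISE LINEAR DISCRETIZATION

Given $n\ge2$, put $\tau=T/n$, $t_l=l\tau$ and $I_l=[t_{l-1},t_l]$. Let $I_l^*=[t_l-2\tau,t_l+\tau]\cap[0,T]$ be the union of $I_l$ and its neighbours. For a continuous function $\psi$ on $[0,T]$ with values in a normed space, define
$$\omega_n(\psi)=\max\{\|\psi(t)-\psi(t')\|:|t-t'|\le\tau\},$$
$$\rho_l(\psi)=\max\big\{\|\psi((1-\theta)t+\theta t')-(1-\theta)\psi(t)-\theta\psi(t')\|:t,t'\in I_l^*,\ 0\le\theta\le1\big\},$$
$$\Omega_n(\psi)=\tau\sum_{l=1}^n\rho_l(\psi).$$
For $0<\alpha\le1$, the class $C^\alpha$ consists of the Hölder functions of exponent $\alpha$. For $1<\alpha\le2$, it consists of the functions whose derivative is Hölder of exponent $\alpha-1$.

**Lemma 3.1.** *Let $\psi$ be continuous with values in a finite-dimensional space.*

(i) *We have $\Omega_n(\psi)\le3T\omega_n(\psi)\to0$.*

(ii) *If $\psi\in C^\alpha$ with $0<\alpha\le2$, then $\omega_n(\psi)=O(n^{-\min\{\alpha,1\}})$ and $\Omega_n(\psi)=O(n^{-\alpha})$.*

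(iii) *If $\psi$ is a primitive of a function of bounded variation, then $\omega_n(\psi)=O(n^{-1})$ and $\Omega_n(\psi)=O(n^{-2})$.*

(iv) *If $\psi$ is Lipschitz continuous, then $\Omega_n(\psi)=o(n^{-1})$.*

*Proof.* Let $t<t'$ and $c=(1-\theta)t+\theta t'$. The vector in the definition of $\rho_l$ is
$$(1-\theta)(\psi(c)-\psi(t))-\theta(\psi(t')-\psi(c)).$$
So $\rho_l(\psi)$ is at most the oscillation of $\psi$ on $I_l^*$. This proves (i), and (ii) for $\alpha\le1$.

If $\psi$ is absolutely continuous, the same vector equals $\theta(1-\theta)(t'-t)$ times the difference of the means of $\psi'$ over $[t,c]$ and $[c,t']$. Hence $\rho_l(\psi)\le\frac34\tau\operatorname{osc}_{I_l^*}\psi'$. Each subinterval is contained in at most three of the $I_l^*$, so the rest of (ii) and (iii) follow.

Finally, $\Omega_n$ is a seminorm and $\Omega_n(\psi)\le3\tau\|\psi'\|_{L^1}$. Approximating $\psi'$ in $L^1$ by smooth functions and using (iii), we obtain (iv). ∎

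We next construct a nonnegative affine minorant of $g$ on each $I_l$. For $i=1,\dots,p$, set
$$(g_{il}^-,g_{il}^+)=\begin{cases}\big(g_i(t_{l-1})-\rho_l(g),\ g_i(t_l)-\rho_l(g)\big),&\text{if both entries are nonnegative},\\(0,0),&\text{otherwise}.\end{cases}\tag{2}$$
Let $\chi_l=1$ for $l\in\{1,n\}$, and $\chi_l=0$ otherwise.

**Lemma 3.2.** *The vectors $g_l^\pm$ are nonnegative, and*
$$(1-\theta)g_l^-+\theta g_l^+\le g(t_{l-1}+\theta\tau)\qquad(0\le\theta\le1).$$
*Moreover,*
$$\max\{|g(t_{l-1})-g_l^-|,\ |g(t_l)-g_l^+|\}\le4\rho_l(g)+\chi_l\,\omega_n(g).\tag{3}$$

*Proof.* Only (3) in the second case of (2) needs an argument. In that case one of $g_i(t_{l-1})$, $g_i(t_l)$ is less than $\rho_l(g)$, so the other is less than $\rho_l(g)+\omega_n(g)$. This settles $l\in\{1,n\}$.

Let $1<l<n$, and suppose that $g_i(t_{l-1})<\rho_l(g)$. Since $g_i(t_{l-2})\ge0$, we have $g_i(t_{l-1})\ge\frac12g_i(t_l)-\rho_l(g)$. Hence $g_i(t_l)<4\rho_l(g)$. The other case is symmetric, using $t_{l+1}$. ∎

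Let $\mathcal S_n$ be the space of $\mathbb R^q$-valued functions that are affine on each subinterval, with jumps allowed at the nodes. Such a function is determined by its values $x_l^-$ and $x_l^+$ at the left and right ends of $I_l$. Put
$$m_l=\tfrac12(x_l^-+x_l^+),\qquad y_0=0,\qquad y_l=y_{l-1}+\tau m_l .$$
Let $\mathcal X_n$ be the set of $x\in\mathcal S_n$ such that, for $l=1,\dots,n$, we have $x_l^\pm\ge0$ and
$$Bx_l^-\le g_l^-+Ky_{l-1},\tag{4a}$$
$$Bx_l^+\le g_l^++Ky_{l-1}+\tau Kx_l^-,\tag{4b}$$
$$Bx_l^+\le g_l^++Ky_{l-1}+\tau Km_l .\tag{4c}$$

**Lemma 3.3.** *The set $\mathcal X_n$ is a compact polytope, and $0\in\mathcal X_n\subset\mathcal X$.*

*Proof.* For $t=t_{l-1}+\theta\tau\in I_l$,
$$\int_0^tx(s)\,ds=y_{l-1}+\tau\theta(1-\theta)x_l^-+\tau\theta^2m_l .$$
Add (4a), (4b) and (4c) with the weights $1-\theta$, $\theta(1-\theta)$ and $\theta^2$. This gives
$$Bx(t)\le(1-\theta)g_l^-+\theta g_l^++\int_0^tKx(s)\,ds .$$
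Lemma 3.2 now gives feasibility, and Lemma 2.1 gives boundedness. ∎

The discrete counterparts of $V$ and $\mathcal F$ are
$$V_n=\max_{x\in\mathcal X_n}\Phi(x),\qquad L_n(\lambda)=\max_{x\in\mathcal X_n}\{N(x)-\lambda Z(x)\}.$$
For $\lambda\ge0$, the second problem is a finite-dimensional concave quadratic program. It is banded if the $y_l$ are kept as variables. Clearly $0\le V_n\le V$ and $L_n(V_n)=0$.

**Remark 3.1.** In (2), the number $\rho_l(g)$ may be replaced by any upper bound, provided the same replacement is made in the estimates. If $g'$ has Lipschitz constant $c$, one can take $\frac98c\tau^2$.

## 4. LOWER AND UPPER BOUNDS FOR $\mathcal F(\lambda)$

Let
$$H=\max\Big\{|A^{-1}|:A\text{ is a nonsingular }q\times q\text{ submatrix of }\begin{pmatrix}B\\I\end{pmatrix}\Big\}.$$
The next lemma is a case of Hoffman's error bound [6]. We include the standard proof in order to identify the constant.

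**Lemma 4.1.** *Let $u,v\in\mathbb R^q_+$ and $\epsilon\ge0$ satisfy*
$$Bu\le b+\epsilon\mathbf 1,\qquad Bv\le b'+\epsilon\mathbf 1,\qquad u+v\in P(b)+P(b').$$
*Then there is $\delta$ with $|\delta|\le H\epsilon$, $u+\delta\in P(b)$ and $v-\delta\in P(b')$.*

*Proof.* The two inclusions form a system $\widetilde B\delta\le r$. The blocks of $\widetilde B$ are $B,-I,-B,I$, and those of $r$ are $b-Bu,\ u,\ b'-Bv,\ v$. By assumption the system is solvable and $r\ge-\epsilon\mathbf 1$. Linear programming duality gives
$$\min\{|\delta|:\widetilde B\delta\le r\}=\max\{-r^\top z:z\ge0,\ |\widetilde B^\top z|_1\le1\}.$$
Take a maximizer $z$ and put $c=\widetilde B^\top z$. We may replace $z$ by a basic optimal solution of $\max\{-r^\top z:z\ge0,\ \widetilde B^\top z=c\}$. Its basic part is $A^{-\top}c$ for a nonsingular $q\times q$ submatrix $A$ of $\widetilde B$. Up to signs and order, the rows of $A$ are rows of $B$ and $I$. Hence $|z|_1\le H$, and $-r^\top z\le H\epsilon$. ∎

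In the rest of this section we fix $x\in\mathcal X$ and
$$n\ge n_0:=\max\{2,\ 2\nu T/\sigma\}.$$
Let $b$ be as in Lemma 2.1. Then
$$\omega_n(b)\le\kappa:=\omega_n(g)+\nu M\tau .$$

Let $s_l$ be the midpoint of $I_l$, and introduce the staggered intervals
$$J_0=[0,s_1],\qquad J_l=[s_l,s_{l+1}]\quad(1\le l\le n-1),\qquad J_n=[s_n,T].$$
On $J_l$ with $1\le l\le n-1$, put $\theta=(t-s_l)/\tau$. Put $\theta=1$ on $J_0$ and $\theta=0$ on $J_n$. Let $\beta_l$ be the mean of $b$ over $J_l$, and let
$$u_l=\frac2\tau\int_{J_l}(1-\theta)x\,dt,\qquad v_l=\frac2\tau\int_{J_l}\theta x\,dt .$$

**The first correction.** Let $1\le l\le n-1$. The vector $\frac12(u_l+v_l)$ is the mean of $x$ over $J_l$, so it belongs to $P(\beta_l)$. Integrating $Bx\le b$ against the two weights gives
$$Bu_l\le\beta_l-r_l,\qquad Bv_l\le\beta_l+r_l,\qquad r_l=\int_0^1(2\theta-1)\,b(s_l+\theta\tau)\,d\theta .$$
Pairing $\theta$ with $1-\theta$ shows that $|r_l|\le\kappa/4$. By Lemma 4.1 there is $\delta_l$ such that
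$$u_l+\delta_l\in P(\beta_l),\qquad v_l-\delta_l\in P(\beta_l),\qquad|\delta_l|\le H\kappa/4 .\tag{5}$$
The vectors $v_0$ and $u_n$ are the means of $x$ over $J_0$ and $J_n$. Thus $v_0\in P(\beta_0)$ and $u_n\in P(\beta_n)$, and we put $\delta_0=\delta_n=0$. Define
$$m_l=\tfrac12(v_{l-1}-\delta_{l-1})+\tfrac12(u_l+\delta_l),\qquad l=1,\dots,n.\tag{6}$$

**The second correction.** By construction, $2m_l\in P(\beta_{l-1})+P(\beta_l)$. The increasing affine bijection from $J_{l-1}$ to $J_l$ moves each point by at most $\tau$, so $|\beta_l-\beta_{l-1}|\le\kappa$. Lemma 4.1, with $u=v=m_l$ and $\epsilon=\kappa/2$, gives $d_l$ such that
$$\tilde x_l^-:=m_l-d_l\in P(\beta_{l-1}),\qquad\tilde x_l^+:=m_l+d_l\in P(\beta_l),\qquad|d_l|\le H\kappa/2 .\tag{7}$$
Let $\tilde x\in\mathcal S_n$ have these end values. Since $|\beta_l|\le\sigma M$, it takes its values in $Q$.

**Lemma 4.2.** *The function $\tilde x$ satisfies (4a)–(4c) after $\gamma_l\mathbf 1$ is added to their right-hand sides, where*
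$$\gamma_l=5\rho_l(g)+\nu H\tau\kappa+2\chi_l\kappa .$$

*Proof.* Summing (6), we obtain
$$y_r=\tau\sum_{l\le r}m_l=\int_0^{s_r}x\,dt+\int_{J_r}(1-\theta)x\,dt+\frac\tau2\delta_r\qquad(1\le r\le n).$$
For $r\le n-1$, the first two terms on the right add up to the mean of $t\mapsto\int_0^tx$ over $J_r$. Hence
$$\beta_r-g(t_r)-Ky_r=\frac1\tau\int_{J_r}\big(g(t)-g(t_r)\big)dt-\frac\tau2K\delta_r\qquad(1\le r\le n-1).$$
If $r\in\{l-1,l\}$, then $J_r$ lies in $I_l^*$ and is centred at $t_r$. So the first term on the right has norm at most $\rho_l(g)$.

For $r\in\{0,n\}$ we have $y_r=\int_0^{t_r}x\,dt$. The left-hand side is then $\beta_r-b(t_r)$, whose norm is at most $\kappa$. In all cases,
$$|\beta_r-g(t_r)-Ky_r|\le\rho_l(g)+\tfrac18\nu H\tau\kappa+\chi_l\kappa\qquad(r=l-1,\ l).$$
Together with (3) and (7), this shows that (4a) and (4c) are violated by at most $5\rho_l(g)+\frac18\nu H\tau\kappa+2\chi_l\kappa$. The right-hand sides of (4b) and (4c) differ by $\tau Kd_l$, whose norm is at most $\frac12\nu H\tau\kappa$. ∎

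**Lemma 4.3.** *Suppose that $\tilde x\in\mathcal S_n$ is nonnegative and satisfies (4a)–(4c) after $\gamma_l\mathbf 1$ is added to their right-hand sides, where $\gamma_l\ge0$. Then there is $\hat x\in\mathcal X_n$ such that*
$$\int_0^T|\tilde x-\hat x|\,dt\le\frac1\sigma\exp\Big(\frac{2\nu T}\sigma\Big)\,\tau\sum_{l=1}^n\gamma_l .$$

*Proof.* Since $\nu\tau\le\sigma/2$, the relations
$$\sigma c_l=\gamma_l+\nu\Sigma_l,\qquad\Sigma_l=\tau\sum_{r\le l}c_r$$
define numbers $c_l\ge0$ recursively. They give $(1-\nu\tau/\sigma)\Sigma_l=\Sigma_{l-1}+\tau\gamma_l/\sigma$. As $(1-a)^{-1}\le e^{2a}$ for $0\le a\le\frac12$, the number $\Sigma_n$ is at most the asserted bound.

Define $\hat x_l^\pm=\max\{\tilde x_l^\pm-c_l\mathbf 1,0\}$ componentwise. Then $\int_0^T|\tilde x-\hat x|\,dt\le\Sigma_n$.

Consider row $i$ of one of (4a)–(4c). When $\tilde x$ is replaced by $\hat x$, its right-hand side stays nonnegative and decreases by at most $\nu\Sigma_l$. If the new left-hand side is zero, the inequality holds. Otherwise some component $j$ with $B_{ij}\ge\sigma$ is still positive, and has therefore decreased by exactly $c_l$. No component has increased. So the left-hand side has decreased by at least $\sigma c_l=\gamma_l+\nu\Sigma_l$, and the inequality holds again. ∎

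**Lemma 4.4.** *Let $\tilde x$ be defined by (7). For every concave integrand $\phi$,*
$$G_\phi(x)-G_\phi(\tilde x)\le2M\Omega_n(\phi)+\Big(M\tau+\tfrac38TH\kappa\Big)\omega_n(\phi)+\frac{TH^2\kappa^2}{10M}\Lambda(\phi).$$

*Proof.* Write $\phi_l=\phi(s_l,\cdot)$, $\omega=\omega_n(\phi)$ and $\Lambda=\Lambda(\phi)$. Since $\int_0^13\theta(1-\theta)\,d\theta=\frac12$, formula (6) can be rewritten as
$$\tau m_l=\int_{J_{l-1}}\theta\,\big(x-3(1-\theta)\delta_{l-1}\big)dt+\int_{J_l}(1-\theta)\big(x+3\theta\delta_l\big)dt .$$
The weights $\theta$ on $J_{l-1}$ and $1-\theta$ on $J_l$ have total mass $\tau$. Apply Jensen's inequality to $\phi_l$, sum over $l$, and collect the terms belonging to each $J_l$. We obtain
$$\tau\sum_{l=1}^n\phi_l(m_l)\ge\int_{J_0}\phi_1(x)\,dt+\int_{J_n}\phi_n(x)\,dt+\sum_{l=1}^{n-1}\int_{J_l}R_l\,dt,$$
where
$$R_l=(1-\theta)\,\phi_l(x+3\theta\delta_l)+\theta\,\phi_{l+1}\big(x-3(1-\theta)\delta_l\big).$$
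The two displacements in $R_l$ have weighted mean zero. By (1),
$$\begin{aligned}R_l&\ge(1-\theta)\phi_l(x)+\theta\phi_{l+1}(x)+3\theta(1-\theta)\big(\nabla\phi_l(x)-\nabla\phi_{l+1}(x)\big)^\top\delta_l-\frac{9\Lambda}{2M}\theta(1-\theta)|\delta_l|^2\\&\ge\phi(t,x)-M\rho_l(\phi)-\theta(1-\theta)\Big(3\omega|\delta_l|+\frac{9\Lambda}{2M}|\delta_l|^2\Big).\end{aligned}$$
Here we used $x(t)\in Q$ and $J_l\subset I_l^*$. On $J_0$ and $J_n$, whose total length is $\tau$, the integrands are at least $\phi(t,x)-M\omega$. Integrating and using (5), we get
$$\tau\sum_{l=1}^n\phi_l(m_l)\ge G_\phi(x)-M\Omega_n(\phi)-M\tau\omega-T\Big(\frac{H\kappa\omega}8+\frac{3\Lambda H^2\kappa^2}{64M}\Big).\tag{8}$$

On $I_l$ we have $\tilde x(t)=m_l+\varrho\,d_l$, where $\varrho=2(t-s_l)/\tau$. By (1),
$$\phi(t,\tilde x(t))\ge\phi(t,m_l)+\varrho\,\nabla\phi_l(m_l)^\top d_l-|\varrho|\,\omega|d_l|-\frac{\Lambda}{2M}\varrho^2|d_l|^2 .$$
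The means of $\varrho$, $|\varrho|$ and $\varrho^2$ over $I_l$ are $0$, $\frac12$ and $\frac13$. By symmetry about $s_l$, the mean of $\phi(t,m_l)$ is at least $\phi_l(m_l)-M\rho_l(\phi)$. Using (7), we get
$$G_\phi(\tilde x)\ge\tau\sum_{l=1}^n\phi_l(m_l)-M\Omega_n(\phi)-T\Big(\frac{H\kappa\omega}4+\frac{\Lambda H^2\kappa^2}{24M}\Big).\tag{9}$$
Since $\frac3{64}+\frac1{24}<\frac1{10}$, the lemma follows from (8) and (9). ∎

For a concave integrand $\phi$, we now define
$$\begin{aligned}\varepsilon_n(\phi)={}&2M\Omega_n(\phi)+\Big(M\tau+\tfrac38TH\kappa\Big)\omega_n(\phi)\\&+\Lambda(\phi)\bigg\{\frac{TH^2\kappa^2}{10M}+\frac1\sigma\exp\Big(\frac{2\nu T}\sigma\Big)\Big(5\Omega_n(g)+(4+\nu HT)\tau\kappa\Big)\bigg\}.\end{aligned}\tag{10}$$

**Theorem 4.1.** *Let $n\ge n_0$. For every $x\in\mathcal X$ there is $\hat x\in\mathcal X_n$ such that*
$$G_\phi(\hat x)\ge G_\phi(x)-\varepsilon_n(\phi)$$
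*simultaneously for all concave integrands $\phi$. In particular, for all $\lambda\ge0$,*
$$L_n(\lambda)\le\mathcal F(\lambda)\le L_n(\lambda)+\varepsilon_n(\phi^N)+\lambda\,\varepsilon_n(\phi^Z).\tag{11}$$

*Proof.* Construct $\tilde x$ by (7) and $\hat x$ by Lemmas 4.2 and 4.3. Neither depends on $\phi$. The numbers in Lemma 4.2 satisfy
$$\tau\sum_l\gamma_l=5\Omega_n(g)+(4+\nu HT)\tau\kappa .$$
Both functions take values in $Q$, so
$$G_\phi(\tilde x)-G_\phi(\hat x)\le\Lambda(\phi)\int_0^T|\tilde x-\hat x|\,dt .$$
Lemmas 4.3 and 4.4 now give the first assertion. Applying it to $\phi^N$ and $\phi^Z$ gives the upper bound in (11). The lower bound follows from Lemma 3.3. ∎

## 5. APPROXIMATE SOLUTIONS TO (CQFP)

Define
$$\Delta_n=\frac1\xi\Big(\varepsilon_n(\phi^N)+\eta\,\varepsilon_n(\phi^Z)\Big).$$
This number depends only on the problem and on $n$. It is available before any discrete program is solved.

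**Theorem 5.1.** *Under the assumptions of Section 2, let $n\ge n_0$ and let $x_n$ maximize $\Phi$ over $\mathcal X_n$. Then $x_n$ is feasible for (CQFP), and*
$$0\le V-\Phi(x_n)\le\frac1\xi\Big(\varepsilon_n(\phi^N)+V_n\,\varepsilon_n(\phi^Z)\Big)\le\Delta_n .\tag{12}$$
*Moreover, the following statements hold.*

(i) *For all continuous data, $\Delta_n\to0$.*

(ii) *If the data are of class $C^\alpha$ with $0<\alpha\le2$, then $\Delta_n=O(n^{-\alpha})$.*

(iii) *If the data are primitives of functions of bounded variation, then $\Delta_n=O(n^{-2})$.*

(iv) *If $D,E,f,h$ are Lipschitz continuous, then $\Delta_n=o(n^{-1})+O(\omega_n(g))$. If $g$ is also Lipschitz continuous, then $\Delta_n=o(n^{-1})$.*

*Proof.* Feasibility follows from Lemma 3.3. Since $L_n(V_n)=0$, inequality (11) gives
$$N(x)-V_nZ(x)\le\varepsilon_n(\phi^N)+V_n\,\varepsilon_n(\phi^Z)\qquad(x\in\mathcal X).$$
Divide by $Z(x)\ge\xi$, take the supremum over $x$, and use $V_n\le\eta$. This proves (12).

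Let $\omega$ and $\Omega$ be the largest values of $\omega_n$ and $\Omega_n$ on the three functions $g,\phi^N,\phi^Z$. By (10),
$$\Delta_n=O\big(\Omega+(\tau+\omega)^2\big).$$
The integrands $\phi^N$ and $\phi^Z$ take values in a finite-dimensional subspace of $\mathcal Y$, and they have the regularity of their coefficients. Hence (i)–(iv) follow from Lemma 3.1. ∎

**Remark 5.1.** The first hypothesis in (iv) is that of [8, Theorem 5.1], so our order is never worse than the order proved there. Our constant does involve $H$, which does not occur in [8]. The gain cannot be obtained by a finer analysis of step functions on the same mesh. Indeed, for the problem of maximizing $\int_0^1x\,dt$ subject to $0\le x(t)\le t$, every feasible step function on $n$ equal subintervals has error at least $1/(2n)$.

**Remark 5.2.** Since $\hat x$ in Theorem 4.1 does not depend on the integrand, the result extends to the maximization of $\min_kN_k/Z_k$ over finitely many ratios, as studied for linear data in [16]. Let $N_k=\mu_k+G_{\phi_k}$ and $Z_k=\xi_k-G_{\psi_k}$ with concave integrands $\phi_k,\psi_k$. Suppose that $N_k(0)\ge0$ and that $Z_k\ge\xi>0$ on $\mathcal X$. For some $k$ we have $N_k(\hat x)-V_nZ_k(\hat x)\le0$. Using this $k$ in the proof above gives
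$$V-V_n\le\frac1\xi\max_k\{\varepsilon_n(\phi_k)+V_n\,\varepsilon_n(\psi_k)\}.$$

Theorem 5.1 leads to the following method for a given tolerance $\epsilon>0$.

**Computational Procedure:**

- **Step 1.** Choose $n\ge n_0$ with $\Delta_n\le\epsilon/2$. Set $x=0$, $\lambda^L=0$ and $\lambda^U=\eta$.
- **Step 2.** If $\lambda^U-\lambda^L\le\epsilon/2$, return $x$.
- **Step 3.** Put $\lambda=(\lambda^L+\lambda^U)/2$ and solve the concave quadratic program defining $L_n(\lambda)$.
- **Step 4.** If $L_n(\lambda)\ge0$, replace $\lambda^L$ by $\lambda$ and $x$ by the maximizer. Otherwise replace $\lambda^U$ by $\lambda$. Go to Step 2.

The inequalities $\lambda^L\le\Phi(x)\le V_n\le\lambda^U$ hold throughout. The output is therefore feasible and satisfies $V-\Phi(x)\le\epsilon$. The procedure solves $O(\log(1/\epsilon))$ quadratic programs. In case (iii) they have size $O(\epsilon^{-1/2})$, whereas the bound of [8] requires size of order $\epsilon^{-1}$.

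## 6. THE CONVERGENCE OF APPROXIMATE SOLUTIONS

The usual quadratic growth argument turns (12) into an estimate for the solutions. Put
$$W(t)=V\,E(t)-D(t),\qquad\bar Z=\xi+MT\Lambda(\phi^Z).$$
The matrix $W(t)$ is positive semi-definite, and $Z\le\bar Z$ on $\mathcal X$.

**Theorem 6.1.** *Let $x_n$, $n\ge n_0$, be as in Theorem 5.1.*

(i) *The sequence $\{x_n\}$ has weak-star cluster points, and each of them is optimal for (CQFP).*

(ii) *Every optimal solution $x^*$ satisfies*
$$\int_0^T(x_n-x^*)^\top W(t)(x_n-x^*)\,dt\le2\bar Z\Delta_n .$$

(iii) *If $W(t)$ is positive definite for almost every $t$, then $x^*$ is unique and $x_n\to x^*$ in $L^r$ for every $1\le r<\infty$. If $W(t)$ is positive definite for every $t$, then $\|x_n-x^*\|_{L^2}=O(\Delta_n^{1/2})$, which is $O(n^{-1})$ in case (iii) of Theorem 5.1.*

*Proof.* The functional $\Psi=N-VZ$ is concave and continuous on $L^2$, hence weakly upper semicontinuous. It is nonpositive on $\mathcal X$, where it vanishes exactly at the optimal solutions. By (12),
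$$\Psi(x_n)=-Z(x_n)\big(V-\Phi(x_n)\big)\ge-\bar Z\Delta_n\to0 .$$
The set $\mathcal X$ is convex, closed in $L^2$ and bounded in $L^\infty$. So it is weakly compact in $L^2$, and on it the weak and weak-star topologies agree. This proves (i).

Since $x^*$ maximizes $\Psi$ on the convex set $\mathcal X$, we have $\Psi'(x^*)(x-x^*)\le0$ for $x\in\mathcal X$. Expanding the quadratic functional $\Psi$ at $x^*$ gives
$$\Psi(x)\le-\frac12\int_0^T(x-x^*)^\top W(t)(x-x^*)\,dt\qquad(x\in\mathcal X).$$
This proves (ii), and the uniqueness in (iii).

If $W(t)$ is positive definite almost everywhere, (ii) implies convergence in measure. The functions are uniformly bounded, so they converge in $L^r$. If $W(t)$ is positive definite everywhere, its least eigenvalue has a positive minimum, and (ii) gives the rate. ∎

## 7. OPTIMALITY OF THE ORDER

Consider the special case
$$T=p=q=B=\xi=1,\qquad K=D=E=h=\mu=0 .$$
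The problem is then to maximize $\int_0^1fx\,dt$ subject to $0\le x\le g$. For a set $\mathcal S\subset L^\infty[0,1]$ containing $0$, let
$$\operatorname{err}(\mathcal S;f,g)=V-\sup\Big\{\int_0^1fx\,dt:x\in\mathcal S,\ 0\le x\le g\Big\}.$$

**Theorem 7.1.** *The following statements hold for all $n\ge1$.*

(i) *For every linear space $\mathcal S$ of dimension at most $n$, there is $c\in[0,1]$ such that*
$$\operatorname{err}(\mathcal S;t-c,1)\ge\frac1{1024\,n^2}.$$

(ii) *Let $0<\alpha\le2$. There are a bounded set $\mathcal G\subset C^\alpha$ of positive functions and a constant $c_\alpha>0$, both independent of $n$, such that every linear space $\mathcal S$ of dimension at most $n$ satisfies*
$$\sup_{g\in\mathcal G}\operatorname{err}(\mathcal S;1,g)\ge c_\alpha n^{-\alpha}.$$

(iii) *The inequality in (ii) also holds, with a constant depending on $k$, for the set $\mathcal S$ of all piecewise polynomials of degree at most $k$ with at most $n$ pieces and arbitrary breakpoints.*

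*Proof.* (i) The optimal solution is the indicator function $x_c$ of $(c,1]$. For a feasible $x$, put $z=|x-x_c|$ and $a=\int_0^1z\,dt$. Since $0\le z\le1$, the error of $x$ is
$$\int_0^1|t-c|\,z\,dt\ge\frac a2\int_0^1z\,dt-\int_0^1\max\Big\{\frac a2-|t-c|,0\Big\}dt\ge\frac{a^2}4 .$$
Also $\|x-x_c\|_{L^2}^2\le a$.

Let $m=2n$, and let $\gamma$ be the largest of the numbers $\operatorname{err}(\mathcal S;t-j/m,1)$, $0\le j\le m$. Each $x_{j/m}$ then has squared $L^2$ distance at most $2\sqrt\gamma$ from $\mathcal S$. So each of the $m$ orthonormal functions $\sqrt m\,(x_{(j-1)/m}-x_{j/m})$ has squared distance at most $8m\sqrt\gamma$ from $\mathcal S$. By Bessel's inequality, the sum of these squared distances is at least $m-n$. Hence $32n^2\sqrt\gamma\ge n$.

(ii) Fix a nonzero smooth function $w$ with $0\le w\le1$ and compact support in $(0,1)$. Let $\mathcal G$ consist of the functions
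$$g(t)=2+m^{-\alpha}\sum_{j=1}^m\varsigma_j\,w(mt-j+1),\qquad m\in\mathbb N,\quad\varsigma_j=\pm1 .$$
This set is bounded in $C^\alpha$. When $f=1$, the error of a feasible $x$ is $\|g-x\|_{L^1}$.

Take $m=2n+2$. Let $Rx\in\mathbb R^m$ be the vector of integrals of $x$ over the $m$ equal subintervals. Consider the polytope of all $z\in[-1,1]^m$ orthogonal to $R(\mathcal S+\mathbb R\cdot1)$. A vertex $z$ of this polytope has at least $m-(n+1)=m/2$ coordinates equal to $\pm1$. Choose the signs so that $\varsigma_jz_j=|z_j|$. Then every $x\in\mathcal S$ satisfies
$$\|g-x\|_{L^1}\ge z^\top R(g-x)=m^{-\alpha-1}|z|_1\int_0^1w\,dt\ge\frac12m^{-\alpha}\int_0^1w\,dt .$$

(iii) Take the same $m$ and any signs. At least $m/2$ of the subintervals have no breakpoint of $x$ in their interior. Each of them contributes at least $c\,m^{-\alpha-1}$ to $\|g-x\|_{L^1}$, where $c>0$ is the $L^1$ distance from $w$ to the polynomials of degree at most $k$. ∎

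Theorem 7.1 concerns the worst case over a class of data. It is thus consistent with the estimate $o(n^{-1})$ for each individual Lipschitz problem. It does not exclude orders above two for meshes adapted to data smoother than $C^2$.

## 8. TIME-DEPENDENT KERNELS

We finally replace the constraint by
$$Bx(t)\le g(t)+\int_0^tK(t,s)x(s)\,ds,$$
where $K\in C^2([0,T]^2,\mathbb R_+^{p\times q})$ is not identically zero. The other assumptions are kept. With $\nu=\max_{t,s}|K(t,s)|$, Lemma 2.1 is unchanged.

For each fixed $s$, apply (2) to the entries of $K(\cdot,s)$, using the upper bound $\frac98\tau^2\max_{i,j,t,s}|\partial_t^2K_{ij}|$ as in Remark 3.1. This gives nonnegative matrices $K_l^\pm(s)$, measurable in $s$. Let $K_l^0$ be the entrywise minimum of $K$ on $I_l\times I_l$. We define $\mathcal X_n$ by $x_l^\pm\ge0$ and
$$Bx_l^-\le g_l^-+\int_0^{t_{l-1}}K_l^-(s)x(s)\,ds,\tag{13a}$$
$$Bx_l^+\le g_l^++\int_0^{t_{l-1}}K_l^+(s)x(s)\,ds+\tau K_l^0x_l^-,\tag{13b}$$
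$$Bx_l^+\le g_l^++\int_0^{t_{l-1}}K_l^+(s)x(s)\,ds+\tau K_l^0m_l .\tag{13c}$$

**Theorem 8.1.** *In this setting $\mathcal X_n\subset\mathcal X$. Theorems 4.1, 5.1 and 6.1 hold with $\varepsilon_n$ replaced by $C\varepsilon_n$, where $C$ depends only on $T$, $B$, $K$ and $\zeta$.*

*Proof.* All implied constants below depend only on $T,B,K,\zeta$. Note that $\tau=O(\kappa)$, because $\nu>0$.

On $I_l$, the affine interpolant of $K_l^-(s)$ and $K_l^+(s)$ is at most $K(t,s)$. Also $K_l^0\le K$ on $I_l\times I_l$. Hence the weighted sum used in Lemma 3.3 again proves $\mathcal X_n\subset\mathcal X$.

For $x\in\mathcal X$, the function $b(t)=g(t)+\int_0^tK(t,s)x(s)\,ds$ satisfies $\omega_n(b)=O(\kappa)$. So (5)–(7) and Lemma 4.4 hold with $\kappa$ replaced by a constant multiple. The proof of Lemma 4.3 is unchanged, since $K_l^\pm(s)$ and $K_l^0$ are nonnegative and have norm at most $\nu$. It remains to prove Lemma 4.2 with
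$$\gamma_l=5\rho_l(g)+O(\tau\kappa+\chi_l\kappa).$$

Put $A_r=\int_0^{t_r}K(t_r,s)\tilde x(s)\,ds$. By (3), applied to the entries of $K(\cdot,s)$, the right-hand sides of (13a) and (13c) at $\tilde x$ equal $g_l^-+A_{l-1}$ and $g_l^++A_l$, up to $O(\tau^2+\chi_l\tau)$. The right-hand sides of (13b) and (13c) differ by $O(\tau\kappa)$. In view of (3) and (7), it suffices to show that
$$|\beta_r-g(t_r)-A_r|\le\rho_l(g)+O(\tau\kappa+\chi_l\kappa)\qquad(r=l-1,\ l).\tag{14}$$

The case $r=0$ is clear. Let $r\ge1$ and $k(s)=K(t_r,s)$. Since $|d_j|=O(\kappa)$, we have
$$\int_{I_j}k\tilde x\,ds=\tau k(s_j)m_j+O(\tau^2\kappa).$$
By (6),
$$\begin{aligned}\tau\sum_{j\le r}k(s_j)m_j={}&k(s_1)\int_{J_0}x\,ds+\sum_{j=1}^{r-1}\int_{J_j}\big((1-\theta)k(s_j)+\theta k(s_{j+1})\big)x\,ds\\&+\frac\tau2\sum_{j=1}^{r-1}\big(k(s_j)-k(s_{j+1})\big)\delta_j+k(s_r)\Big(\int_{J_r}(1-\theta)x\,ds+\frac\tau2\delta_r\Big).\end{aligned}$$
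The linear interpolant of $k$ has error $O(\tau^2)$, and $|\delta_j|=O(\kappa)$. Therefore
$$A_r=\int_0^{s_r}kx\,ds+k(t_r)\int_{J_r}(1-\theta)x\,ds+O(\tau\kappa).\tag{15}$$

For $r=n$, this gives $g(T)+A_n=b(T)+O(\tau\kappa)$. Then (14) follows from $\beta_n=b(T)+O(\kappa)$.

For $r<n$, split $\int_0^tK(t,s)x(s)\,ds$ at $s_r$ and average over $t\in J_r$. Use the midpoint rule in $t$ on the first part, and $K(t,s)=k(t_r)+O(\tau)$ on the second. The average equals the first two terms on the right of (15), up to $O(\tau^2)$. The mean of $g$ over $J_r$ differs from $g(t_r)$ by at most $\rho_l(g)$. This proves (14).

Theorem 4.1 follows as before, and the proofs of Theorems 5.1 and 6.1 need no further change. ∎

## 9. CONCLUSIONS

For the class (CQFP) of [8], piecewise linear functions on a uniform mesh give exactly feasible solutions with an explicit a priori error bound. The bound covers all continuous data and is of second order when the data have derivatives of bounded variation. On the classes $C^\alpha$, $0<\alpha\le2$, its worst-case order is the best possible for linear spaces fixed in advance. The same orders hold for nonnegative $C^2$ kernels. The constancy of $B$ is used in Lemma 4.1, and we make no claim for time-dependent $B$.

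## REFERENCES

1. R. Baier and F. Lempio, Computing Aumann's integral, in: *Modeling Techniques for Uncertain Systems*, Birkhäuser, Boston, 1994, 71-92.
2. D. Bampou and D. Kuhn, Polynomial approximations for continuous linear programs, *SIAM Journal on Optimization*, **22** (2012), 628-648.
3. R. E. Bellman, *Dynamic Programming*, Princeton University Press, Princeton, 1957.
4. W. Dinkelbach, On nonlinear fractional programming, *Management Science*, **13** (1967), 492-498.
5. A. L. Dontchev, W. W. Hager and V. M. Veliov, Second-order Runge-Kutta approximations in control constrained optimal control, *SIAM Journal on Numerical Analysis*, **38** (2000), 202-226.
6. A. J. Hoffman, On approximate solutions of systems of linear inequalities, *Journal of Research of the National Bureau of Standards*, **49** (1952), 263-265.
7. N. Levinson, A class of continuous linear programming problems, *Journal of Mathematical Analysis and Applications*, **16** (1966), 73-83.
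8. Y.-Y. Lur, W.-H. Ho, T.-H. Lu and C.-F. Wen, Approximate solutions for continuous-time quadratic fractional programming problems, *Taiwanese Journal of Mathematics*, **18** (2014), 1791-1826.
9. A. Pinkus, *n-Widths in Approximation Theory*, Springer, Berlin, 1985.
10. M. C. Pullan, An algorithm for a class of continuous linear programs, *SIAM Journal on Control and Optimization*, **31** (1993), 1558-1577.
11. T. Scarinci and V. M. Veliov, Higher-order numerical scheme for linear quadratic problems with bang-bang controls, *Computational Optimization and Applications*, **69** (2018), 403-422.
12. W. F. Tyndall, A duality theorem for a class of continuous linear programming problems, *SIAM Journal on Applied Mathematics*, **13** (1965), 644-666.
13. V. M. Veliov, Second order discrete approximations to strongly convex differential inclusions, *Systems & Control Letters*, **13** (1989), 263-269.
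14. V. M. Veliov, Second-order discrete approximation to linear differential inclusions, *SIAM Journal on Numerical Analysis*, **29** (1992), 439-451.
15. C.-F. Wen, An interval-type algorithm for continuous-time linear fractional programming problems, *Taiwanese Journal of Mathematics*, **16** (2012), 1423-1452.
16. C.-F. Wen, Continuous-time generalized fractional programming problems, part II: an interval-type computational procedure, *Journal of Optimization Theory and Applications*, **156** (2013), 819-843.
17. C.-F. Wen, Y.-Y. Lur and T.-H. Lu, Continuous-time quadratic programming problems: approximate solutions and error estimation, *Taiwanese Journal of Mathematics*, **16** (2012), 579-604.
18. H.-C. Wu, Numerical method for solving the continuous-time linear programming problems with time-dependent matrices and piecewise continuous functions, *AIMS Mathematics*, **5** (2020), 5572-5627.
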